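# Optimal Fixed-Time Regret with Two Experts and Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two experts, costs in $[0,1]$ and a known horizon $T$, the minimax regret is $\sqrt{T/2\pi}+O(1)$. The algorithms attaining this bound may output arbitrary probabilities. We determine the minimax regret when the probabilities must be multiples of $1/m$ or, equivalently, when the player's only randomness is one of $m$ equally likely seeds. Up to an error of $O(1+\sqrt{T/m})$, it is given by a nonlinear heat equation whose nonlinearity we find in closed form. For $\sqrt T\ll m\ll T$ the regret is $\sqrt{T/2\pi}+(\pi^2/3-3+o(1))\,T/m$. Rounding the algorithm of Greenstreet, Harvey and Sanches Portella gives the coefficient $1/2$ instead of $\pi^2/3-3\approx0.29$. For $1\ll m\ll\sqrt T$ the regret is $T/(2m)+(3/16+o(1))\,m$. In particular, binary costs are no longer the worst case.

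**Keywords:** experts, finite precision, random bits, minimax regret, homogenization

## 1. Introduction

In prediction with two experts, a player repeatedly chooses a probability distribution on the experts, and an adversary gives each expert a cost in $[0,1]$. The *regret* after $T$ rounds is the player's total expected cost minus the total cost of the better expert.

For known $T$ and costs in $\{0,1\}$, Cover (1967) showed that the minimax regret is $\sqrt{T/2\pi}+O(1)$. Greenstreet, Harvey and Sanches Portella (2022) attain this bound for all costs in $[0,1]$, in constant time per round, by discretizing a solution of the backwards heat equation. Related potentials appear in Harvey et al. (2020) and Kobzar et al. (2020). Zhang and Ramdas (2026) obtain efficient and sharp algorithms for general convex Lipschitz payoffs.

### 1.1 The Case of Finite Precision

The algorithm of Greenstreet et al. evaluates the error function to machine precision, and its analysis treats the result as exact. We ask what the best algorithm achieves when precision is a resource. Let $\mathcal R(T,m)$ be the minimax regret, against costs in $[0,1]$, of players whose probabilities are multiples of $1/m$.

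This quantity also measures the value of randomness. A player who draws a uniform seed from $\{1,\dots,m\}$, and is otherwise deterministic, follows each expert with a probability that is a multiple of $1/m$. Conversely, probability $j/m$ is realized by following the first expert when the seed is at most $j$. Hence $\mathcal R(T,2^b)$ is the minimax expected regret against oblivious adversaries with $b$ random bits for the entire game.

Limited randomness has been studied in repeated games (Budinich and Fortnow, 2011) and metrical task systems (Cosson and Massoulié, 2024). The closest model is superhedging with integer portfolios, for which Gerhold and Krühner (2018) develop a general theory. Cooper and Ellis (2010) bound the discrepancy of a rounded random walk, which is related to our recursion when costs are binary. The PDE descriptions of minimax regret by Drenska and Kohn (2020) and Calder and Drenska (2026) allow arbitrary probabilities. The best estimate of $\mathcal R(T,m)$ that we know for large $m$ comes from rounding.

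**Known result** (Cover, 1967; Greenstreet et al., 2022, followed by rounding):
$$\sqrt{T/2\pi}-O(1)\le\mathcal R(T,m)\le\sqrt{T/2\pi}+T/(2m)+O(1).$$
When $m$ has order $\sqrt T$, this leaves even the leading constant undetermined.

**Our contribution:** Let $u$ solve $\partial_su=F(\partial_{xx}u)$ with $u(0,x)=\max\{x,0\}$, where for $a>0$
$$F(a)=\frac{\lceil a\rceil}{a}\left(\frac{\lceil a\rceil+1}{2}-\lambda(\lceil a\rceil-a)\right),\qquad \lambda(\varepsilon)=\inf_{k\in\{1,2,\dots\}}\left(\frac1k+\frac{(k-1)\varepsilon}{2}\right).\tag{1}$$
We prove that, for all $T$ and $m$,
$$\mathcal R(T,m)=m\,u(T/m^2,0)+O\big(1+\sqrt{T/m}\big).$$
On the two sides of the critical scale $m\asymp\sqrt T$ we obtain
$$\mathcal R(T,m)=\begin{cases}\sqrt{T/2\pi}+\left(\pi^2/3-3+o(1)\right)T/m,&\sqrt T\ll m\ll T,\\[2pt] T/(2m)+\left(3/16+o(1)\right)m,&1\ll m\ll\sqrt T.\end{cases}$$
Rounding the algorithm of Greenstreet et al. is suboptimal in the first regime. The second regime shows that the usual reduction to binary costs fails at finite precision.

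The key step is an exact solution of the long-run game whose terminal payoff is a parabola. The plan of reading off a PDE from such problems comes from homogenization (Evans, 1989); see Pegden and Smart (2013) for an instance with integer constraints. Our regularity estimate adapts a scaling idea of Bénilan and Crandall (1981).

**Text organization:** Section 2 writes the game as a dynamic program, and Section 3 solves it on parabolas. Section 4 studies the resulting continuous-time problem. Section 5 transfers its solution to discrete time. Two technical proofs are in the appendices.

## 2. Prediction on a Grid

We write $x_+=\max\{x,0\}$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. Let $(B_s)$ be a standard Brownian motion, and set
$$H(s,x)=\mathbb E(x+B_s)_+,\qquad\text{so that}\quad H(s,0)=\sqrt{s/2\pi}.$$

### 2.1 The Signed Gap

In round $t$ the player puts mass $j_t/m$ on the first expert, where $j_t\in\{0,\dots,m\}$ depends on earlier costs. Given the costs $\ell_t\in[0,1]^2$, let $d_t=\ell_t(2)-\ell_t(1)$. The **signed gap** is $x_t=d_1+\dots+d_t$. Comparing both the player and the best expert with the second expert gives
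$$m\cdot\mathrm{Regret}(T)=m\,(x_T)_+-\sum_{t=1}^Tj_td_t.\tag{2}$$

For continuous $f:\mathbb R\to\mathbb R$, define
$$\mathcal Sf(x)=\min_{j\in\mathbb Z}\ \max_{|d|\le1}\ \big(f(x+d)-jd\big).$$
The operator $\mathcal S$ is monotone, and it commutes with translations and with adding constants. Moreover, $\mathcal S^nf(x)$ depends only on the values of $f$ on $[x-n,x+n]$.

If $f$ is nondecreasing and $m$-Lipschitz, then so is $\mathcal Sf$. For such $f$ the minimum is attained in $\{0,\dots,m\}$, since the inner maximum is $f(x+1)-j$ for $j\le0$ and $f(x-1)+j$ for $j\ge m$. Backward induction on (2) therefore gives
$$m\,\mathcal R(T,m)=V_T(0),\qquad\text{where } V_0(x)=mx_+\text{ and }V_{s+1}=\mathcal SV_s .$$
The index $s$ always counts the rounds that remain.

### 2.2 Rounding the Known Algorithms

**Lemma 1.** *For all $s$ and $x$ we have $|V_s(x)-mH(s,x)|\le m+s/2$.*

*Proof.* For convex $f$, the inner maximum is attained at $d=\pm1$. Optimizing over $j$ gives
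$$0\le\mathcal Sf(x)-\tfrac12\big(f(x+1)+f(x-1)\big)\le\tfrac12 .$$
By induction, $0\le V_s(x)-m\,\mathbb E(x+X_s)_+\le s/2$, where $X_s$ is a sum of $s$ independent uniform signs. The Wasserstein-1 distance between $X_s$ and $B_s$ is at most $1$ (Goldstein, 2010). ∎

In round $t<T$, with $s=T-t$, the algorithm of Greenstreet et al. puts mass $\frac12\big(H(s,x_{t-1}+1)-H(s,x_{t-1}-1)\big)$ on the first expert. An adversary can exploit nearly the full rounding error of this algorithm in nearly every round. The proof is in Appendix A.

**Proposition 2.** *Suppose $m/\sqrt T\to\infty$ and $T/m\to\infty$. Rounding this algorithm to the nearest multiple of $1/m$ gives worst-case regret $\sqrt{T/2\pi}+(1/2+o(1))\,T/m$.*

## 3. The Game on a Parabola

### 3.1 The Growth Rate

With arbitrary probabilities, each round raises a parabola of second derivative $a$ by $a/2$. This is the origin of the heat equation. We will show that on the grid the rate is $F(a)$.

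To motivate (1), write $a=N-\varepsilon$ with $N=\lceil a\rceil$. The adversary prefers points where the slope is a half-integer, because the rounding error is largest there. Each full step falls a further $\varepsilon$ short of such a slope, and a shorter step restores the alignment at a fixed price. In suitable units, realigning every $k$ rounds costs $(1+\varepsilon+2\varepsilon+\dots+(k-1)\varepsilon)/k$ per round. This is the classical lot-size tradeoff (Harris, 1913), and its optimum is $\lambda(\varepsilon)$.

For convenience, put $F(a)=(1+a)/2$ for $a\le0$. Define
$$\psi(a)=F(a)-a/2,\qquad \kappa=\pi^2/3-3 .$$

**Lemma 3.**

1. *$F$ is continuous and nondecreasing, and $F=N/2$ on $[N-1,N-\frac13]$ for each integer $N\ge1$.*
2. *If $|a-b|\le1$, then $|F(a)-F(b)|\le C\sqrt{|a-b|}$.*
3. *We have $0\le\psi\le1$, and $\frac1A\int_0^A\psi\to\kappa$ as $A\to\infty$.*

*Proof.* Let $\varepsilon_k=2/(k(k+1))$, so that $\sum_{k\ge1}\varepsilon_k=2$. Consecutive terms of the infimum in (1) differ by $(\varepsilon-\varepsilon_k)/2$, which increases with $k$. Thus
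$$\lambda(\varepsilon)=1-\tfrac12\sum_{k\ge1}(\varepsilon_k-\varepsilon)_+=\tfrac12\sum_{k\ge1}\min\{\varepsilon,\varepsilon_k\}.\tag{3}$$
For $a=N-\varepsilon\in(N-1,N]$, substitution gives
$$F(a)=\frac N2\Big(1+\sum_{k\ge2}\Big(1-\frac{N-\varepsilon_k}{a}\Big)_+\Big),$$
$$\psi(a)=\frac12+\varepsilon-\lambda(\varepsilon)+\frac\varepsilon a\Big(\frac{1+\varepsilon}2-\lambda(\varepsilon)\Big).$$
The first expression equals $N/2$ up to $a=N-\frac13$ and then increases continuously to $(N+1)/2$. This proves part 1 and $0\le\psi\le1$.

By (3), $0\le\lambda(\varepsilon+h)-\lambda(\varepsilon)\le\lambda(h)=O(\sqrt h)$. Part 2 follows by using the second expression on the intervals $[N-\frac13,N]$. That expression and (3) also show that the mean of $\psi$ is
$$1-\int_0^1\lambda=\frac14\sum_{k\ge1}\varepsilon_k^2=\sum_{k\ge1}\frac1{k^2(k+1)^2}=\frac{\pi^2}3-3.\qquad∎$$

### 3.2 An Exact Solution

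Fix an integer $N\ge1$ and $\varepsilon\in(0,\frac13]$. Put $a=N-\varepsilon$ and $\lambda=\lambda(\varepsilon)\le\frac23$. The definition of $\lambda$ says that
$$\sum_{i\ge0}(\lambda-i\varepsilon)_+=\max_{k\ge1}\Big(k\lambda-\tbinom k2\varepsilon\Big)=1.$$
For $\delta\ge0$, define
$$\omega(\delta)=1-\lambda-\sum_{i\ge1}(\lambda-\delta-i\varepsilon)_+,\qquad\Lambda(\delta)=\min\{1,\delta+\omega(\delta)\}.$$
Both functions are nondecreasing, $\omega(0)=0$, and
$$\min\{\delta,1-\lambda\}\le\omega(\delta)\le1-\lambda,\qquad\lambda+\omega(\delta)=\Lambda(\delta+\varepsilon).\tag{4}$$
The lower bound holds because $\omega$ has slope at least $1$ until it reaches $1-\lambda$. For the identity, split off the term $i=1$ when $\delta+\varepsilon\le\lambda$. Otherwise both sides equal $1$.

Let $\Gamma$ be the piecewise linear interpolation of $z(z+1)/2$ at the integers, and let $\|z\|$ be the distance from $z$ to $\mathbb Z$. Set
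$$h(z)=\Gamma(z)-N\omega(\|z\|),\qquad f_a(x)=h(ax)/a .$$

**Lemma 4.** *We have $\mathcal Sf_a=f_a+F(a)$.*

*Proof.* Since $aF(a)=\Gamma(N)-N\lambda$, we must show that
$$\min_{j\in\mathbb Z}\ \max_{|w-z|\le a}\big(h(w)-j(w-z)\big)=h(z)+\Gamma(N)-N\lambda\qquad\text{for all }z.\tag{5}$$
We have $h(z+1)=h(z)+z+1$ and $h(-1-z)=h(z)$. Substituting $j+1$ or $-j$ for $j$, we may therefore assume that $z=-\delta$ with $\delta\in[0,\frac12]$. By (4), the right side of (5) is then
$$K:=\Gamma(N)-N\big(\lambda+\omega(\delta)\big)=\Gamma(N)-N\Lambda(\delta+\varepsilon).$$

*The choice $j=0$ yields at most $K$.* By symmetry about $-\frac12$, it suffices to bound $h(w)$ for $-\frac12\le w\le N-\varepsilon-\delta$. If $w\le N-1$, then
$$h(w)\le\Gamma(N-1)=\Gamma(N)-N\le K.$$
Otherwise $w=N-\gamma$ with $\delta+\varepsilon\le\gamma<1$, and $h(w)=\Gamma(N)-N(\gamma+\omega(\|\gamma\|))$. It is enough to show that $\gamma+\omega(\|\gamma\|)\ge\Lambda(\gamma)$. This is clear for $\gamma\le\frac12$. For $\gamma>\frac12$, (4) gives
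$$\gamma+\omega(1-\gamma)\ge\min\{1,\gamma+1-\lambda\}\ge\Lambda(\gamma).$$

*Every $j\le0$ yields at least $K$.* The points $w=N-1$ and $w=N-\varepsilon-\delta$ lie in $[z,z+a]$, where $-j(w-z)\ge0$. They satisfy
$$h(N-1)=\Gamma(N)-N,\qquad h(N-\varepsilon-\delta)\ge\Gamma(N)-N\big(\delta+\varepsilon+\omega(\delta+\varepsilon)\big).$$
The larger of the two right sides is $K$.

*Every $j\ge1$ yields at least $K$.* For $v\in[\delta,a+\delta]$, the point $w=-v$ lies in $[z-a,z]$. It gives at least $h(-v)+v-\delta=h(v)-\delta$.

If $\delta\ge\varepsilon$, take $v=N$. Then $h(v)-\delta=\Gamma(N)-\delta\ge K$, because $\lambda+\omega(\delta)\ge\delta$ by (4).

If $\delta<\varepsilon$, take $v=a$. The identity in (4), evaluated at $0$, gives $\varepsilon+\omega(\varepsilon)=\lambda$. Hence $h(a)=\Gamma(N)-N\lambda$. Also $\delta<\frac13\le1-\lambda$, so $\omega(\delta)\ge\delta$, and again $h(v)-\delta\ge K$. ∎

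**Theorem 5.** *Let $f$ be twice continuously differentiable, with $0\le a_-\le f''\le a_+$ on $[x-n,x+n]$. Then*
$$\mathcal S^nf(x)-f(x)\le nF(a_+)+2 .$$
*If $a_-\ge\frac23$, then also $\mathcal S^nf(x)-f(x)\ge nF(a_-)-2$.*

*Proof.* Let $I=\bigcup_{N\ge1}[N-\frac13,N)$. For $a\in I$, the difference $f_a(x)-(ax^2+x)/2$ lies in $[-N/a,\,1/(8a)]$, an interval of length less than $2$. Every parabola $Q$ with $Q''=a$ is a translate of $(ax^2+x)/2$ plus a constant. Hence Lemma 4 gives $|\mathcal S^nQ-Q-nF(a)|\le2$.

Take $Q$ tangent to $f$ at $x$. On $[x-n,x+n]$ it lies above $f$ if $a\ge a_+$, and below $f$ if $a\le a_-$. By Lemma 3, $F(a_+)$ is the infimum of $F$ on $I\cap[a_+,\infty)$. When $a_-\ge\frac23$, $F(a_-)$ is the supremum of $F$ on $I\cap[0,a_-]$. Monotonicity of $\mathcal S$ finishes the proof. ∎

The lower bound cannot hold for all convex functions, since $\mathcal S$ fixes lines of integer slope. At small curvature we will instead use the following immediate identity:
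$$\mathcal SL=L+\tfrac12\qquad\text{if $L$ is affine with slope in }\mathbb Z+\tfrac12 .\tag{6}$$

## 4. A Continuous-Time Problem

### 4.1 A Nonlinear Heat Equation

Theorem 5 suggests the equation
$$\partial_su=F(\partial_{xx}u),\qquad u(0,x)=x_+ .\tag{7}$$
Since $F$ has flat pieces and cusps, we work with smooth approximations.

For $\eta\in(0,1)$, obtain $\psi_\eta$ by mollifying $(1-\eta/2)\psi$ finely enough that $|\psi_\eta-\psi|\le\eta$. Put $F_\eta(a)=a/2+\psi_\eta(a)$. Then $F_\eta'\ge\eta/4$, and each derivative of $F_\eta$ is bounded. Let $\rho_\eta$ be a smooth even probability density, supported in $[-\eta,\eta]$ and nonincreasing on $[0,\infty)$. For real $m>0$, consider
$$\partial_sU=F_\eta(\partial_{xx}U),\qquad U(0,\cdot)=m\,(\cdot)_+*\rho_\eta .\tag{8}$$
The estimates below do not depend on $\eta$. They are proved in Appendix B.

**Lemma 6.** *Problem (8) has a smooth solution. On bounded time intervals, $U-mx_+$ and each derivative of $U$ are bounded. Moreover:*

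1. *$0\le\partial_xU\le m$, $\ \partial_{xx}U\ge0$, and $|x|\,\partial_{xx}U\le m/2$.*
2. *For $s>0$, the function $\partial_{sx}U(s,\cdot)$ is at most $m/(2s)$ in absolute value and has total variation at most $m/s$.*

We will use the following **comparison principle**. Let $W$ be smooth, with $W-U$ bounded and $|\partial_sW-F(\partial_{xx}W)|\le\eta'$, for $x$ in $\mathbb R$ or in a compact interval. Then $D=W-U$ satisfies $|\partial_sD-A\,\partial_{xx}D|\le\eta+\eta'$ for a bounded positive function $A$. By the maximum principle, $D$ stays within $(\eta+\eta')s$ of the interval spanned by its initial and boundary values.

Consequently, the solutions with $m=1$ converge as $\eta\to0$, uniformly on bounded time intervals. We call the limit $u$. It is a viscosity solution of (7), although we only use its description as a limit. Rescaling and comparing once more gives
$$|U(s,x)-m^2u(s/m^2,x/m)|\le\eta(m+s).\tag{9}$$
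Itô's formula gives
$$U(s,x)=\mathbb E\,U(0,x+B_s)+\int_0^s\mathbb E\,\psi_\eta\big(\partial_{xx}U(t,x+B_{s-t})\big)\,dt .\tag{10}$$
In particular, $|U-mH|\le\eta m+s$.

### 4.2 Short and Long Horizons

Write $\Psi(\tau)=u(\tau,0)$. For short horizons the curvature in (10) runs through many oscillations of $\psi$, and only their mean survives.

**Lemma 7.** *As $\tau\to0$, we have $\Psi(\tau)=\sqrt{\tau/2\pi}+(\kappa+o(1))\tau$.*

*Proof.* Take $m=\tau^{-1/2}$ and $\eta=m^{-2}$. By (9), we must show that $U(1,0)-m/\sqrt{2\pi}\to\kappa$. Fix $s\in(0,1)$ and define the following functions of $x$:
$$a_m=\partial_{xx}U(s,\cdot),\qquad e_m=\psi_\eta(a_m)-\kappa,\qquad v_m=\partial_{sx}U(s,\cdot)/m .$$
By (10) and bounded convergence, it suffices to prove that $e_m\to0$ weakly-$*$ in $L^\infty(\mathbb R)$.

Since $U/m\to H$ uniformly and $\psi_\eta$ is bounded,
$$v_m=\tfrac1m\,\partial_x\big(\tfrac12a_m+\psi_\eta(a_m)\big)\longrightarrow v:=\tfrac12\partial_{xxx}H(s,\cdot)$$
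in distributions. By Lemma 6, the $v_m$ are uniformly bounded and have uniformly bounded variation. Helly's selection theorem then shows that $v_m\to v$ in $L^1_{\mathrm{loc}}$.

Next, $e_mv_m=\partial_x\big(J(a_m)/m\big)$, where
$$J(a)=\int_0^a(\psi_\eta-\kappa)F_\eta'=\frac12\int_0^a(\psi_\eta-\kappa)+\frac12\Big[(\psi_\eta-\kappa)^2\Big]_0^a .$$
On compact subsets of $\mathbb R\setminus\{0\}$, Lemma 6 gives $0\le a_m=O(m)$. There $J(a_m)/m\to0$ uniformly, by part 3 of Lemma 3. Hence $e_mv_m\to0$, and so $e_mv\to0$, in distributions on $\mathbb R\setminus\{0\}$.

The function $v$ is smooth and vanishes only at $0$. Thus $e_m\to0$ in distributions on $\mathbb R\setminus\{0\}$. The $e_m$ are uniformly bounded, so weak-$*$ convergence follows. ∎

**Lemma 8.** *For $|x|\ge1$ we have $u(s,x)=s/2+x_+$. Moreover, $\Psi(\tau)-\tau/2$ is nondecreasing and tends to $3/16$ as $\tau\to\infty$.*

*Proof.* Convexity gives $\partial_sU\ge\frac12-\eta$. Hence $u-s/2$ is nondecreasing in $s$, and $u\ge s/2+x_+$.

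Let $\rho\le\frac23$ be a smooth even probability density supported in $[-1,1]$. The function $s/2+(\cdot)_+*\rho$ solves the equation in (7) and starts above $x_+$, so it dominates $u$. This proves the first claim. Letting $\rho$ approach the uniform density on $[-\frac34,\frac34]$ gives $\Psi(\tau)\le\tau/2+3/16$.

Now fix $a>\frac23$, so that $F(a)>\frac12$. Define $\tau_a$ by $(F(a)-\frac12)\tau_a=1/(8a)$. Compare $u$ with the solution
$$W(s,x)=F(a)s+(ax^2+x)/2$$
on $0\le s\le\tau_a$ and $|x|\le1/(2a)$. Initially $W\le x_+$. At the two endpoints,
$$W=F(a)s+x_+-1/(8a)\le s/2+x_+\le u.$$
Hence $\Psi(\tau_a)\ge\tau_a/2+1/(8a)$. Let $a\downarrow\frac23$. ∎

## 5. Back to Discrete Time

Fix integers $T,m\ge1$, and let $U$ solve (8) with $\eta=1/(T+m)$.

### 5.1 Bounding the Error on a Block

Because the parabola rate is attained only on average, we compare $U$ with the game over blocks of rounds. For the lower bound we keep only the tangents to which (6) applies.

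For $\beta\in\{\frac12,\frac32,\dots,m-\frac12\}$, let $L_{s,\beta}$ be the tangent line to $U(s,\cdot)$ with slope $\beta$. It exists because $U(s,\cdot)$ is convex and at bounded distance from $mx_+$. Define
$$\hat U(s,x)=\max_\beta L_{s,\beta}(x)\le U(s,x).$$

**Lemma 9.** *Let $100m\le s\le T$, $n=\lfloor\sqrt{s/m}\rfloor$ and $1\le k\le n$. Then*
$$\mathcal S^kU(s,\cdot)\le U(s+k,\cdot)+C,\qquad\mathcal S^k\hat U(s,\cdot)\ge\hat U(s+k,\cdot)-C .$$

*Proof.* We first show:

$(*)$ On any box $[s,s+n]\times[y-2n,y+2n]$, all values of $\partial_sU$ and $F(\partial_{xx}U)$ lie in one interval of length $O(1/n)$.

The two functions differ by at most $\eta\le1/n$. Lemma 6 gives $|\partial_{sx}U|\le1/(2n^2)$ on the box. So $\partial_sU$ varies by $O(1/n)$ at each fixed time, and $\partial_xU$ varies by at most $1/(2n)$ at each fixed point.

It follows that the spatial mean of $\partial_{xx}U$ varies by $O(1/n^2)$ over time. At each time this mean is a value of $\partial_{xx}U$ in the box. By part 2 of Lemma 3, its image under $F$ varies by $O(1/n)$. This proves $(*)$.

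The first inequality of the lemma follows from $(*)$ and Theorem 5.

For the second, fix $x$ and choose $\beta$ with $\hat U(s+k,x)=L_{s+k,\beta}(x)$. Let $y$ be a point where $L_{s,\beta}$ touches $U(s,\cdot)$. The constant difference between the two parallel lines satisfies
$$L_{s+k,\beta}-L_{s,\beta}\le U(s+k,y)-U(s,y).\tag{11}$$

**Case 1: $\partial_{xx}U(s,\cdot)<\frac23$ somewhere on $[y-2n,y+2n]$.** Since $F=\frac12$ on $[0,\frac23]$, $(*)$ bounds the right side of (11) by $k/2+O(1)$. By (6),
$$\mathcal S^k\hat U(s,\cdot)(x)\ge L_{s,\beta}(x)+k/2\ge\hat U(s+k,x)-O(1).$$

**Case 2: $\partial_{xx}U(s,\cdot)\ge\frac23$ on $[y-2n,y+2n]$.** Then $\partial_xU(s,y+3)\ge\beta+2$, and so $\partial_xU(s+k,y+3)>\beta+1$. The line $L_{s+k,\beta+1}$ therefore touches to the left of $y+3$, and it exceeds $L_{s+k,\beta}$ on $[y+3,\infty)$. Together with the symmetric argument, this shows that $|x-y|\le3$.

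Since $n\ge10$, the curvature bound holds on $[x-n-1,x+n+1]$. For each point of $[x-n,x+n]$, a half-integer nearest to the slope there is thus attained as a slope within distance $1$. Hence $\hat U(s,\cdot)\ge U(s,\cdot)-\frac12$ on $[x-n,x+n]$. The lower bound of Theorem 5 and $(*)$ now give
$$\mathcal S^k\hat U(s,\cdot)(x)\ge U(s+k,x)-O(1)\ge\hat U(s+k,x)-O(1).\qquad∎$$

### 5.2 The Minimax Regret

**Theorem 10.** *For all integers $T,m\ge1$,*
$$\mathcal R(T,m)=m\,\Psi(T/m^2)+O\big(1+\sqrt{T/m}\big).$$

*Proof.* By (9), it suffices to show that $|V_T(0)-U(T,0)|=O(m+\sqrt{mT})$. Lemma 1 and (10) give $|V_s-U(s,\cdot)|=O(m)$ for $s\le100m$. This settles the case $T\le100m$.

Otherwise, split $[100m,T]$ into blocks of the maximal length allowed by Lemma 9, shortening the last one. Each full block increases $\sqrt s$ by $\Omega(1/\sqrt m)$, so there are $O(\sqrt{mT})$ blocks. Induction over the blocks gives
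$$\hat U(T,\cdot)-O(\sqrt{mT})\le V_T\le U(T,\cdot)+O(\sqrt{mT}).\tag{12}$$

It remains to compare $\hat U$ and $U$ at the origin. By Lemma 8 and (9), $|U(T,x)-T/2-mx_+|\le1$ for $|x|\ge m$. Convexity then gives $\partial_xU(T,m+4)\ge m-\frac12$ and $\partial_xU(T,-m-4)\le\frac12$. So every $L_{T,\beta}$ touches $U(T,\cdot)$ within distance $m+4$ of the origin. Choosing $\beta$ within $\frac12$ of $\partial_xU(T,0)$ yields
$$U(T,0)-\hat U(T,0)\le(m+4)/2.\tag{13}$$
Together with (12), this completes the proof. ∎

For example, if $m/\sqrt T\to\mu\in(0,\infty)$, then $\mathcal R(T,m)/\sqrt T\to\mu\Psi(\mu^{-2})$.

### 5.3 Fine and Coarse Grids

**Theorem 11.** *If $m/\sqrt T\to\infty$ and $T/m\to\infty$, then*
$$\mathcal R(T,m)=\sqrt{\frac T{2\pi}}+\Big(\frac{\pi^2}3-3+o(1)\Big)\frac Tm .$$

*Proof.* Combine Theorem 10 with Lemma 7, noting that $1+\sqrt{T/m}=o(T/m)$. ∎

By Proposition 2, in this regime an optimal player matches the excess regret of rounding with only $2\kappa\approx58\%$ as many seeds.

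On coarse grids there is a simple near-optimal algorithm. Set $\xi_i=\frac32\big(i-\frac{m+1}2\big)$ for $1\le i\le m$, and play
$$j_t=\#\{i:\xi_i\le x_{t-1}\}.$$
This is lazy gradient descent with step size $2/(3m)$, rounded to the grid. It takes constant time per round and does not use $T$.

**Theorem 12.** *This algorithm has regret at most $(T+1)/(2m)+3m/16$. If $m\to\infty$ and $m/\sqrt T\to0$, then*
$$\mathcal R(T,m)=\frac T{2m}+\Big(\frac3{16}+o(1)\Big)m .$$

*Proof.* Let $\phi(x)=\sum_i(x-\xi_i)_+$. Then $\phi(x)\ge mx_+$ and $\phi(0)\le3m^2/16$. By (2),
$$m\cdot\mathrm{Regret}(T)\le\phi(0)+\sum_{t=1}^Tr_t,\qquad r_t=\phi(x_t)-\phi(x_{t-1})-j_td_t .\tag{14}$$
A step meets at most one threshold. So either $r_t=0$, or $r_t=|x_t-\xi_i|$ for some $i$ with $|x_{t-1}-\xi_i|\le1-r_t$.

Put $b(x)=(\frac12-\min_i|x-\xi_i|)_+$. If $r_t\le\frac12$, then $r_t+b(x_t)\le\frac12$. If $r_t>\frac12$, then $b(x_{t-1})\ge r_t-\frac12$, and $b(x_t)=0$ because the thresholds are $\frac32$ apart. In both cases
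$$r_t\le\tfrac12+b(x_{t-1})-b(x_t).$$
Summing proves the upper bound.

For the lower bound, fix an integer $\tau>100$ and put $T_0=\tau m^2$, which is eventually at most $T$. Apply (12) and (13) with horizon $T_0$, and then apply (6) for $T-T_0$ further rounds. This gives
$$V_T(0)\ge T/2+m^2\big(\Psi(\tau)-\tau/2\big)-O(\sqrt\tau\,m^{3/2}).$$
Let $m\to\infty$ and then $\tau\to\infty$, using Lemma 8. ∎

Binary costs cannot force this much regret. For even $m$, use instead the half-integer thresholds $\xi_i=i-\frac{m+1}2$. Against costs in $\{0,1\}$ the gap is an integer, so $r_t\le\frac12$, and (14) bounds the regret by $T/(2m)+m/8$. In the regime of Theorem 12, fractional costs are thus worth at least $(1/16-o(1))m$ more to the adversary.

## 6. On Faster Algorithms and More Experts

Two questions remain open. First, the dynamic program of Section 2 attains the value in Theorem 11, but we do not have a closed-form strategy that does so in constant time per round.

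Second, with $n$ experts the game of Section 3 is played on a quadratic form in $n-1$ gaps, with slopes rounded to a lattice. Our solution uses the fact that one number, the distance to the nearest rounding threshold, describes the position. We do not know the analogue of $F$ even for three experts.

## Appendix A. Missing Proof for Section 2

*Proof of Proposition 2.* The unrounded algorithm has regret at most $\sqrt{T/2\pi}+O(1)$ (Greenstreet et al., 2022). By (2), rounding adds at most $T/(2m)$.

For the lower bound, let $P(s,x)=\frac m2(H(s,x+1)-H(s,x-1))$. For $s\ge1$, the function $d\mapsto mH(s,x+d)-P(s,x)d$ takes the same value at $d=1$ and $d=-1$. By Taylor's theorem and the heat equation, this value is $mH(s+1,x)+O(ms^{-3/2})$. Its derivative vanishes somewhere in $[-1,1]$, and is therefore $O(m/\sqrt s)$ throughout that interval. Telescoping in (2) gives
$$m\cdot\mathrm{Regret}(T)\ge m\sqrt{\frac T{2\pi}}-O(m)+\sum_{t<T}\Big[\big(P(T-t,x_{t-1})-j_t\big)d_t-\frac{Cm(1-|d_t|)}{\sqrt{T-t}}\Big].\tag{15}$$

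Fix $\theta\in(0,\frac1{10})$. Constants below may depend on $\theta$. Put $y=T/m$, so that $1\ll y\ll\sqrt T$, and let $D(s,x)=P(s,x+1)-P(s,x)$. For $\theta T\le s\le T$ and $\sqrt T\le x\le3\sqrt T$, differentiating the Gaussian density gives
$$\partial_xP=\Theta(m/\sqrt T),\quad\partial_sP=O(1/y),\quad-\partial_xD=\Theta(1/y),\quad\partial_sD=O\big(1/(y\sqrt T)\big).$$

The adversary first takes $\lceil2\sqrt T\rceil$ steps of $+1$. It then plays epochs of $\Theta(y^{3/2})$ rounds for as long as they fit in the range $s\ge\theta T$. An epoch starts with $O(y)$ unit steps, which reach a point $x=2\sqrt T+O(y)$ with $D(s,x)\in\mathbb Z+3\theta+o(1)$. The adversary then repeats the following $\lceil\sqrt y\rceil$ times.

1. Play $+1$ and then $-1+\delta$, with $0\le\delta=O(\sqrt T/m)$ chosen so that the new state $(s,x)$ has $P(s,x)\in\mathbb Z+\frac12-\theta$.
2. Alternate $+1$ and $-1$ for $2\lfloor cy\rfloor$ rounds, where the constant $c>0$ is small enough that $P(\cdot,x)$ changes by less than $\theta$.

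During these repetitions the base point $x$ moves by $o(y)$, so $D(s,x)$ changes by $o(1)$. Throughout step 2 we therefore have
$$P(s,x)\in\mathbb Z+(\tfrac12-2\theta,\tfrac12),\qquad P(s,x+1)\in\mathbb Z+(\tfrac12,\tfrac12+4\theta).$$
The player rounds down before each step $+1$ and rounds up before each step $-1$. Each round of step 2 thus contributes at least $\frac12-4\theta$ to the sum in (15).

The other rounds played so far number $o(T)$, and each contributes at least $-O(1)$. After the last epoch, the adversary takes unit steps whose contributions are nonnegative. The sum in (15) is at least $(1-\theta)(\frac12-4\theta)T-o(T)$. Since $m=o(T)$ and $\theta$ is arbitrary, the proposition follows. ∎

## Appendix B. Missing Proof for Section 4

We use two classical facts.

*Existence.* Suppose $G$ is smooth, its derivatives are bounded, and $\inf G'>0$. Then $\partial_sa=\partial_x(G'(a)\partial_xa)$, with smooth compactly supported initial data, has a smooth solution. This solution and each of its derivatives are bounded on every strip $[0,S]\times\mathbb R$ (Ladyženskaja et al., 1968, Theorem V.8.1, together with the Schauder estimates of Theorem IV.5.1).

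*Maximum principle.* Consider a linear uniformly parabolic equation with bounded coefficients on a line or half-line. A solution of at most linear growth is nonnegative if its initial and boundary values are nonnegative.

*Proof of Lemma 6.* Solve $\partial_sa=\partial_{xx}F_\eta(a)$ with $a(0,\cdot)=m\rho_\eta$, and set
$$U(s,x)=U(0,x)+\int_0^sF_\eta(a(t,x))\,dt.$$
Then $\partial_{xx}U=a$. So $U$ solves (8) and has the stated boundedness. The function $U(s,-x)+mx$ solves the same problem, and it equals $U$ by the maximum principle. Hence $a$ is even and $\partial_xU(s,0)=m/2$.

Write $A=F_\eta'(a)$, $p=\partial_xU$ and $v=\partial_sp=A\,\partial_xa$. Since $\partial_sp=A\,\partial_{xx}p$, we have $0\le p\le m$. Both $a$ and $v$ solve
$$\partial_sw=\partial_x(A\,\partial_xw).\tag{16}$$
Thus $a\ge0$. The function $v$ is odd and is initially nonpositive on $[0,\infty)$, so it remains so. Therefore $x\,\partial_xa\le0$.

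Let $Y=p-xa$. Then $\partial_xY=-x\,\partial_xa\ge0$ and $Y(s,0)=m/2$. Also $Y\le p\le m$ for $x\ge0$, and $Y\ge p\ge0$ for $x\le0$. So $Y$ is nondecreasing in $x$, with values in $[0,m]$. Since $p$ and $Y$ lie on the same side of $m/2$, we get $|x|a=|p-Y|\le m/2$. This proves part 1.

Finally, let $Z=Y-2sv$. It solves (16), because
$$\partial_sZ=-v-x\,\partial_xv-2s\,\partial_sv=\partial_x(A\,\partial_xZ).$$
Initially $Z=Y$. Apply the maximum principle to $Z$, to $m-Z$, and to $\partial_xZ$, the last of which solves $\partial_sw=\partial_{xx}(Aw)$. It follows that $Z$ is also nondecreasing in $x$, with values in $[0,m]$. Hence $2sv=Y-Z$ is at most $m$ in absolute value and has total variation at most $2m$. This proves part 2. ∎
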